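# Edge Agreements and Two-Coalition Nash Equilibrium Seeking Over Strongly Connected Digraphs Without Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article asks what agents must exchange and remember to satisfy edge agreements on a digraph, where only the child of an edge senses the residual of its agreement. We assume strong connectivity, nonzero and solvable agreements, and a common clock and coordinate axes. We first prove that one linear rule reaches the agreements almost surely on every such network. Each agent multiplies its current residuals by a locally generated random gain, and it needs no messages, identifiers, stored measurements, or knowledge of the network. If the gains are tuned to a bound on the size and conditioning of the network, convergence is exponential, with a time constant polynomial in that bound. We then consider convex–concave two-coalition zero-sum games that have an equilibrium and whose possibly nonsmooth costs have at most linearly growing slopes. Agents that also measure their own costs reach the least-norm equilibrium almost surely, without messages and with memory independent of the network size. Finally, an example shows that linear time-invariant rules and anonymous deterministic rules cannot reach the agreements in general.**

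***Index Terms*—Directed graphs, distributed algorithm, edge agreements, Nash equilibrium, time-varying feedback.**

## Nomenclature

| Symbol | Explanation |
|---|---|
| $\mathcal I_i$ | Edges entering agent $i$ from its own coalition. |
| $r_e$ | Residual of the agreement on edge $e$. |
| $\Omega$, $D$ | Solution set of the agreements, and the distance to it. |
| $w$ | Unit vector common to all agents. |
| $h$ | Integer parameter of a stage. |
| $\varphi_i$ | Cost of agent $i$. |

## I. Introduction

In a two-coalition zero-sum game (ZSG), two networks of cooperating agents compete with each other. Early algorithms for such games required consensus within each network [2], [3]. Lei et al. [1] replaced consensus by the edge agreements of [4], which are linear constraints between adjacent agents, and allowed directed graphs. In their algorithm, every agent stores and transmits an estimate of the state of its whole coalition. This requires agent indices, doubly stochastic weights, and messages whose size grows with the coalition.

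These estimates address a real difficulty. On an undirected graph, both endpoints of an edge see its residual, so the squared residual can be decreased by local gradient steps. This underlies the algorithm of Lu and Mou [5], who name directed networks as future work. On a digraph, the parent does not see the residual, although it may be the agent that has to move.

The difficulty is present even without costs. Zhu, Lin, Liu, and Morse [6] asked for update rules that reach consensus when each agent receives only a fixed linear function of each parent's state. They solved special cases, including symmetric graphs. To our knowledge, the problem has remained open for general strongly connected graphs. Related obstacles arise in directed formation control [7], where stabilizing gains are often computed centrally [8]. Time-varying gains can remove the fixed modes of decentralized control [9], [10], but they are designed from a model of the whole system. The Lie bracket method of [11] treats linear constraints on digraphs, using inputs constructed from paths of the graph.

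We show that neither estimates nor knowledge of the network are needed. The contributions are as follows.

1) We give a rule $x_i(k+1)=x_i(k)-K_i(k)\,\mathrm{col}(r_e(k))_{e\in\mathcal I_i}$ that reaches nonzero solvable edge agreements almost surely on every strongly connected digraph (Theorem 1). The gain depends only on the agent's own matrices, a common clock, and private random signs. This answers the question of [6] for strongly connected graphs, with a randomized rule.
2) We solve convex–concave two-coalition ZSGs under such agreements without messages, identifiers, or doubly stochastic weights (Theorem 2). Each agent stores $2d+O(1)$ numbers, where $d$ is the dimension of its state. In place of the subgradients used in [1], it measures the value of its own cost. The game must have an equilibrium and satisfy a growth condition.
3) We show that linear rules must in general vary with time, and that anonymous rules must in general be randomized (Proposition 1).

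Several ingredients come from earlier work. Random simultaneous perturbations are due to Spall [12], and gradients are extracted from compositions of maps in [13]. Perturbations are combined with consensus in [14] and, for coalition games, in [15]. Signaling through actions appears in [16], and the collective drift caused by inconsistent measurements is studied in [17]. See also [18] for scalar messages on undirected graphs and [19] for equilibrium seeking without communication. The new idea in Theorem 1 is to let one coordinate of the physical states do the averaging. Every agent can then read the same global quantity from its current residuals, so nothing has to be decoded or stored.

Section II collects preliminaries, and Section III states the problem. Section IV gives the algorithms and theorems. Section V presents the example, and Section VI concludes. The theorems are proved in the Appendix.

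## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathrm{col}$ for a column stack, and $\mathbf 1$ for the all-ones vector. Random signs are independent and uniform on $\{-1,1\}$. The letter $K$ without a subscript denotes a constant that may depend on the problem and the initial state, and may change from line to line.

### B. Graph Theory

For an edge $e=(j,i)$, we call $j$ the parent and $i$ the child. Graphs have no self-loops. For a strongly connected digraph, define the stochastic matrix $P^0$ by
$$P^0_{ii}=\tfrac12,\qquad P^0_{ij}=\frac1{2|\mathcal I_i|}\quad\text{for }(j,i)\in\mathcal I_i,$$
with all other entries zero. Its stationary distribution $\pi^0$ is positive, and $(P^0)^k\to\mathbf 1\pi^{0\top}$ geometrically.

### C. Convex Analysis

Let $z=\mathrm{col}(x,y)$, and let $U(x,y)$ be a finite convex–concave function. The next lemma is Tikhonov regularization [21, Th. 23.44] applied to the maximally monotone operator of a saddle function [20].

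*Lemma 1:* Suppose that $U$ has a saddle point on a product $\Omega$ of two affine sets, and let $z^*$ be the one of least norm. For $\mu>0$, the function $U+\frac\mu2\|x\|^2-\frac\mu2\|y\|^2$ has a unique saddle point $z_\mu$ on $\Omega$. It satisfies $\|z_\mu\|\le\|z^*\|$, and $z_\mu\to z^*$ as $\mu\to0$. There is $F_\mu\in\partial_xU(z_\mu)\times\partial_y(-U)(z_\mu)$ such that $F_\mu+\mu z_\mu$ is normal to $\Omega$.

Monotonicity gives $\langle\mu'z_{\mu'}-\mu z_\mu,\,z_\mu-z_{\mu'}\rangle\ge0$, and therefore
$$\|z_\mu-z_{\mu'}\|\le|1-\mu'/\mu|\,\|z^*\|.\tag{1}$$

*Lemma 2 (see [22]):* Let $s$ be a standard Gaussian vector, and let $U$ be continuous with polynomial growth. For $\delta>0$, the function $U_\delta(z)=\mathbb E\,U(z+\delta s)$ is differentiable, and
$$\delta\nabla U_\delta(z)=\tfrac12\mathbb E\big[(U(z+\delta s)-U(z-\delta s))\,s\big].$$

## III. Problem Setup

Two coalitions $\mathcal V_1$ and $\mathcal V_2$, each with at least two agents, have digraphs $\mathcal G_1$ and $\mathcal G_2$. Agent $i$ has state $z_i\in\mathbb R^d$. The stacked states of the coalitions are $x$ and $y$. Each edge $e=(j,i)$ carries the agreement $r_e=0$, where
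$$r_e=A_e(z_i-z_j)-b_e,\qquad A_e\in\mathbb R^{p\times d}.\tag{2}$$
Agreements with fewer rows are padded with zeros. We write (2) compactly as $r=Mz-b$.

*Assumption 1:* The graphs are strongly connected, every $A_e$ is nonzero, and the agreements have a solution.

Agent $i$ knows $A_e$ and measures $r_e$ for $e\in\mathcal I_i$. It may rescale these, so we take $\|A_e\|\le1$. It controls its own state and has private random numbers. All agents share a clock and coordinate axes. They have no identifiers, send no messages, and know nothing else about the network.

The costs satisfy
$$\sum_{i\in\mathcal V_1}\varphi_i(z)=U(x,y)=-\sum_{i\in\mathcal V_2}\varphi_i(z).$$
A Nash equilibrium is a saddle point of $U$ on the solution set $\Omega$ of the agreements.

*Assumption 2:* The function $U$ is convex–concave, a Nash equilibrium exists, and for some $L$,
$$|\varphi_i(z)-\varphi_i(z')|\le L(1+\|z\|+\|z'\|)\,\|z-z'\|\quad\text{for all }i,z,z'.$$
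Each agent measures the value of its own cost at the current states.

*Remark 1:* Assumption 2 allows nonsmooth Lipschitz costs as well as bilinear and quadratic ones. As in [1], a cost may depend on the whole state of the coalition. If it depends only on the agent's own state and on opponents that the agent observes, its value can simply be computed.

## IV. Main Result

For a unit vector $w$ and $e\in\mathcal I_i$, define
$$c_e^0=\frac{A_ew}{2|\mathcal I_i|\,\|A_ew\|^2},\tag{3}$$
with $c_e^0=0$ if $A_ew=0$. For $h\ge2$, let $w_h$ be the unit vector in the direction of $\big(1,(\ln h)^{-1},\dots,(\ln h)^{-(d-1)}\big)$.

### A. Reaching the Edge Agreements

Consider one coalition with $m$ agents and states $x_i$. Here $M$, $\Omega$, and $D$ refer to this coalition.

**Algorithm 1.** A *stage* with parameters $(h,w)$ consists of $h^8$ *epochs* of $2h+2$ steps each. At the start of an epoch, agent $i$ draws sign vectors $s_i\in\{-1,1\}^d$ and $v_e\in\{-1,1\}^p$ for $e\in\mathcal I_i$. It sets $c_e=c_e^0+v_e/h$ and applies
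$$x_i(k+1)=x_i(k)-a_i(k)\sum_{e\in\mathcal I_i}c_e^\top r_e(k),\tag{4}$$
where
$$a_i(k)=\begin{cases}-s_i/h^2&\text{in step }h+1\text{ of the epoch},\\ \ \ \,s_i/h^2&\text{in step }2h+2\text{ of the epoch},\\ \ \ \,w&\text{in all other steps}.\end{cases}$$

We call the two exceptional steps *kicks* and the others *line steps*. During line steps, the sums in (4) obey a scalar consensus iteration. They approach a common value $\gamma$, which is a linear function of all residuals in the coalition. The two kicks then cancel to first order. What remains is, in expectation, a gradient step on $\gamma^2/2$. The signs $v_e$ make $\gamma$ sensitive to every violation that line steps cannot remove.

Let $\sigma$ be the smallest nonzero singular value of $M$, and define
$$\Lambda(w)=\max\Big\{m,\ d,\ p,\ \sigma^{-1},\ \max_i(\pi_i^0)^{-1},\ \max_e\|A_ew\|^{-1}\Big\}.$$

*Theorem 1:* Let Assumption 1 hold. There is an absolute constant $c_0$ such that the following statements hold for every initial state.

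1) If $\Lambda(w)<\infty$ and $h\ge\Lambda(w)^{c_0}$, then one stage, which takes at most $3h^9$ steps, gives
$$\mathbb E\,D_{\rm end}^2\le e^{-h/2}D_{\rm start}^2.\tag{5}$$
If this stage is repeated, $x(k)$ converges almost surely, and exponentially in mean, to a random point of $\Omega$.

2) If the stages $(h,w_h)$, $h=2,3,\dots$, are run in this order, then $x(k)$ converges almost surely to a random point $x^\infty\in\Omega$, and
$$\mathbb E\|x(k)-x^\infty\|\le K\exp(-k^{1/5}/15).$$

*Proof:* See the Appendix. ■

*Remark 2:* Part 2) uses no information about the network. If $b=0$ and the agreements imply consensus, it solves the problem of [6]. The rule uses only relative measurements, so every consensus state is left fixed. In part 1), $1/\pi_i^0\le m^2$ when every in-degree equals the corresponding out-degree. On other graphs, $1/\pi_i^0$ can be exponential in $m$.

*Remark 3:* The rule does not hide data in low-order digits. In the setting of part 1), a fixed sequence of measurement errors of norm at most $\nu$ gives $\limsup_k\mathbb E\,D(k)^2\le K\nu^2$. Indeed, by linearity each error contributes a separate term. This term is $O(\nu)$ during the current stage and contracts by (5) afterward.

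### B. Seeking the Nash Equilibrium

Each agent now stores a nominal state $\bar z_i$, initially $z_i(0)$. To *play* a point means to take it as the actual state. In stage $h$, the agents use $w=w_h$ in (3) and the following routine on a stored scalar $t_i$.

**Average.** Play $\bar z_i$ and record $g_i^0=\sum_{e\in\mathcal I_i}c_e^{0\top}r_e$. Then, $h$ times, play $\bar z_i+t_iw$ and set
$$t_i\leftarrow t_i-\Big(\sum_{e\in\mathcal I_i}c_e^{0\top}r_e-g_i^0\Big).$$

If every $A_ew$ is nonzero, this routine replaces $t$ by $(P^0)^ht$ in each coalition.

**Algorithm 2.** For $h=2,3,\dots$, set $\delta=h^{-5}$ and do the following.

1) *Calibration.* Repeat $h^{11}$ times: draw a sign $\tau_i$, set $t_i=\delta\tau_i$, and run Average. Let $\hat\pi_i$ be the larger of $1/h$ and the empirical mean of the resulting values $\tau_it_i/\delta$.
2) *Descent.* Repeat the following *round* $h^8$ times. Draw a standard Gaussian $s_i\in\mathbb R^d$. Play $\bar z_i+\delta s_i$ and then $\bar z_i-\delta s_i$, and let $\psi_i^+$ and $\psi_i^-$ be the measured values of
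$$\psi_i=\frac12\sum_{e\in\mathcal I_i}\|r_e\|^2+\frac{\delta\varphi_i}{\hat\pi_i}.$$
Set $t_i=(\psi_i^+-\psi_i^-)/(2\delta)$, run Average, and update
$$\bar z_i\leftarrow(1-h^{-7})\bar z_i-t_is_i/h.\tag{6}$$

*Theorem 2:* Let Assumptions 1 and 2 hold. From every initial state, the states played under Algorithm 2 converge almost surely to the Nash equilibrium $z^*$ of least norm.

*Proof:* See the Appendix. ■

*Remark 4:* Apart from its matrices and the clock, an agent stores only $\bar z_i$, $s_i$, and a fixed number of scalars. The theorem concerns the actual states at all times, including the probing steps. The factor $1-h^{-7}$ in (6) is a Tikhonov term, which prevents the cycling of plain descent–ascent in games such as $U=xy$.

## V. Example

Consider four agents with $d=3$ and edges $(1,3)$, $(2,3)$, $(3,4)$, $(4,1)$, and $(4,2)$. Let
$$A_{(1,3)}=A_{(2,3)}=A_{(3,4)}=I_3,\qquad A_{(4,1)}=A_{(4,2)}=(1,0,0).$$
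All offsets vanish except $b_{(2,3)}=\beta$, where $\beta=0$ or $\beta=(0,1,0)^\top$. The agreements are solvable and force $x_1-x_2=\beta$. Agents 1 and 2 never sense their second and third coordinates, yet Theorem 1 applies.

*Proposition 1:*

1) Let $\beta=0$. Suppose that each displacement $x_i(k)-x_i(0)$ is the output of a finite-order, strictly causal, linear time-invariant system, initially at rest and driven by the residuals of agent $i$. Then the agreements are not reached from some initial state.
2) Let $\beta\ne0$. If agents 1 and 2 run the same deterministic rule from the same initial state, then the agreements are not reached, whatever memory they have.

*Proof:* 1) This is a rank obstruction of the fixed-mode type [9]. Take $x_1(0)=\theta$ and all other initial states zero. The generating functions $\hat x_i(\zeta)=\sum_kx_i(k)\zeta^k$ are rational in $\zeta$ and linear in $\theta$. Agents 1 and 2 each have one scalar input, so
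$$(1-\zeta)\big(\hat x_1(\zeta)-\hat x_2(\zeta)\big)=\big(I_3+H(\zeta)\big)\theta,$$
where the rational matrix $H$ has rank at most two. If $x_1(k)-x_2(k)\to0$ for every $\theta$, Abel's theorem gives $H(\zeta)\to-I_3$ as $\zeta\uparrow1$. This contradicts $\det H\equiv0$.

2) This is the symmetry argument of [23]. The two agents have the same data and the same parent. By induction, $x_1(k)=x_2(k)$ for all $k$. ■

## VI. Conclusion

On a strongly connected digraph, nonzero solvable edge agreements can be reached by time-varying linear feedback on the current residuals alone. With cost measurements and a small local memory, the agents can also find a Nash equilibrium of a convex–concave two-coalition ZSG without messages.

These results establish what is possible; they do not give fast algorithms. The exponents are large and not optimized, and no simulations are reported. Both algorithms need a common clock and a fixed graph, and Theorem 2 assumes exact measurements. Asynchronous operation and leader–follower graphs remain open.

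## Appendix

We first prove Theorem 1. Fix $w$ with $\Lambda=\Lambda(w)<\infty$, and note that $\Lambda\ge2$. We write $O^*(a)$ for a quantity of norm at most $\Lambda^ca$, where $c$ is an absolute constant independent of $c_0$. Throughout, $h\ge\Lambda^{c_0}$ with $c_0$ large enough, and we set
$$\alpha=h^{-2},\qquad\varepsilon=e^{-\sqrt h}.$$

Let $J=I_m\otimes w$. Let $C$ be the matrix with $(Cr)_i=\sum_{e\in\mathcal I_i}c_e^\top r_e$, and define $C^0$ from the $c_e^0$ in the same way. The matrices $M$, $C$, and $C^0$ are $O^*(1)$. Put $P=I-CMJ$. By (3), $P^0=I-C^0MJ$.

*Lemma 3:* For every choice of the signs $v_e$, the matrix $P$ is stochastic and irreducible. Its stationary distribution $\pi$ satisfies
$$\pi-\pi^0=O^*(1/h),\qquad\|P^h-\mathbf 1\pi^\top\|\le\varepsilon.$$
Moreover, $\mathrm{dist}(t,\mathbb R\mathbf 1)=O^*(\|(I-P)t\|)$ for all $t\in\mathbb R^m$.

*Proof of Lemma 3:* Since $(MJt)_e=A_ew(t_i-t_j)$, the rows of $P$ sum to one, and its off-diagonal entries vanish outside the edges. Also $P-P^0=O^*(1/h)$. Hence $P_{ii}\ge1/4$, and $P_{ij}\ge1/(4\Lambda)$ on edges. Thus $P$ is stochastic and irreducible.

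Suppose for the moment that $\pi_i\ge1/(2\Lambda)$ for all $i$. Let $\|g\|_\pi^2=\sum_i\pi_ig_i^2$. If $\pi^\top g=0$, then
$$\begin{aligned}\|g\|_\pi^2-\|Pg\|_\pi^2&=\frac12\sum_{i,j,l}\pi_iP_{ij}P_{il}(g_j-g_l)^2\\&\ge\frac1{32\Lambda^2}\sum_{(j,i)}(g_i-g_j)^2\ge\frac{\|g\|_\pi^2}{32\Lambda^3}.\end{aligned}$$
The last step uses a path from a maximizer of $g$ to a minimizer. Consequently,
$$P^k-\mathbf 1\pi^\top=O^*\big(e^{-k/(64\Lambda^3)}\big).\tag{7}$$
The matrix $Z=\sum_{k\ge0}(P^k-\mathbf 1\pi^\top)$ is therefore $O^*(1)$, and
$$Z(I-P)=(I-P)Z=I-\mathbf 1\pi^\top.\tag{8}$$

This argument applies to $P^0$, because $\pi_i^0\ge1/\Lambda$. Call the resulting matrix $Z^0$. Multiplying $\pi^\top(I-P^0)=\pi^\top(P-P^0)$ by $Z^0$ gives
$$(\pi-\pi^0)^\top=\pi^\top(P-P^0)Z^0=O^*(1/h).$$
So $\pi_i\ge1/(2\Lambda)$ does hold. The remaining claims follow from (7) and (8). ■

Fix $x^\circ\in\Omega$ and put $\xi=x-x^\circ$, so that $r=M\xi$ and $D=\mathrm{dist}(\xi,\ker M)$. Let $Q$ be the orthogonal projector onto $(\ker M+\mathrm{im}\,J)^\perp$. Define
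$$R=\|Q\xi\|\le D,\qquad g=CM\xi,\qquad\ell=M^\top C^\top\pi,\qquad\gamma=\ell^\top\xi=\pi^\top g.$$
The vector $\ell$ is orthogonal to $\ker M$, and $J^\top\ell=(I-P)^\top\pi=0$. Hence
$$\ell=Q\ell,\qquad\gamma=O^*(R).\tag{9}$$

*Lemma 4:* For every $\xi$ and every choice of signs,
$$D=O^*(R+\|g-\gamma\mathbf 1\|).\tag{10}$$
For fixed $\xi$ and random signs $v_e$,
$$\mathbb E\,\gamma^2\ge\frac{R^2}{4\Lambda^4h^2}.\tag{11}$$

*Proof of Lemma 4:* Write $\xi=Q\xi+\kappa+Jt$ with $\kappa\in\ker M$. By (9),
$$(I-P)t=g-CMQ\xi=O^*(R+\|g-\gamma\mathbf 1\|).$$
Since $J\mathbf 1\in\ker M$, we have $D\le R+\mathrm{dist}(t,\mathbb R\mathbf 1)$. Lemma 3 now gives (10).

For (11), let $t^0=-Z^0C^0M\xi$ and $\bar r=M(\xi+Jt^0)$. These do not depend on the signs. By (8), $C^0\bar r=\gamma^0\mathbf 1$ for a deterministic scalar $\gamma^0$. Moreover,
$$\|\bar r\|\ge\sigma\,\mathrm{dist}(\xi+Jt^0,\ker M)\ge R/\Lambda.$$
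Because $\ell^\top J=0$ for every choice of signs,
$$\begin{aligned}\gamma=\pi^\top C\bar r&=\gamma^0+\frac1h\sum_i\pi_i\sum_{e\in\mathcal I_i}v_e^\top\bar r_e\\&=\gamma^0+\frac1h\sum_i\pi_i^0\sum_{e\in\mathcal I_i}v_e^\top\bar r_e+O^*(\|\bar r\|/h^2).\end{aligned}$$
The constant function and the individual signs are orthonormal in $L^2$. So the sum of the first two terms has $L^2$ norm at least $\|\bar r\|/(\Lambda h)$. The remainder is at most half of this, which proves (11). ■

### Proof of Theorem 1

*Step 1: We compute the effect of one epoch.* Let $\xi$, $R$, $D$, and $\gamma$ denote the values at the start of the epoch. Put $S=\mathrm{blockdiag}(s_1,\dots,s_m)$ and $s=S\mathbf 1$.

A line step subtracts $Jg$ from the state. It replaces $g$ by $Pg$ and leaves $Q\xi$ and $\gamma$ unchanged. By Lemma 3, the first $h$ steps produce
$$g^{(1)}=\gamma\mathbf 1+O^*(\varepsilon D).$$
The first kick adds $\alpha Sg^{(1)}=\alpha\gamma s+O^*(\varepsilon D)$ to the state. After it, $g$ is still $O^*(D)$, and $\gamma$ has become
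$$\gamma'=\gamma+\alpha\gamma\,\ell^\top s+O^*(\varepsilon D).$$
The next $h$ steps produce $g^{(2)}=\gamma'\mathbf 1+O^*(\varepsilon D)$, and the second kick subtracts $\alpha Sg^{(2)}$. Marking values at the end of the epoch by $+$, we obtain
$$Q\xi^+=Q\xi-\alpha^2\gamma\,(\ell^\top s)\,Qs+O^*(\varepsilon D).\tag{12}$$

By (9), both kicks are $O^*(R+\varepsilon D)$. Applying (10) just before the second kick therefore gives
$$D^+=O^*(R+\varepsilon D).\tag{13}$$
Also, $g=O^*(D)$ throughout the epoch, so every step has length $O^*(D)$.

*Step 2: We prove contraction.* The vector $s$ is independent of $\ell$ and satisfies $\mathbb E\,ss^\top=I$. By (9),
$$\mathbb E_s\big[\gamma\,(\ell^\top s)\,s^\top Q\xi\big]=\gamma\,\ell^\top Q\xi=\gamma^2.$$
Squaring (12) and using (11) yields
$$\mathbb E(R^+)^2\le\Big(1-\frac1{2\Lambda^4h^6}\Big)R^2+O^*(h^{-8}R^2+\varepsilon D^2).$$
Define $W=R^2+\sqrt\varepsilon\,D^2$. Together with (13), the last bound gives
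$$\begin{aligned}\mathbb E\,W^+&\le\Big(1-\frac1{2\Lambda^4h^6}+O^*(h^{-8}+\sqrt\varepsilon)\Big)R^2+O^*(\sqrt\varepsilon)\,\sqrt\varepsilon D^2\\&\le(1-h^{-7})W.\end{aligned}$$
Initially $W\le2D_{\rm start}^2$. After $h^8$ epochs,
$$\mathbb E\,D_{\rm end}^2\le2\varepsilon^{-1/2}e^{-h}D_{\rm start}^2\le e^{-h/2}D_{\rm start}^2,$$
which is (5).

By (13), $(D^+)^2=O^*(W)$. Hence $\mathbb E\,D^2=O^*(D_{\rm start}^2)$ at the start of every epoch. The expected length of the trajectory during the stage is thus at most $h^{10}D_{\rm start}$.

*Step 3: We concatenate the stages.* If the stage is repeated, these expected lengths decay geometrically. The trajectory then has finite length almost surely and converges exponentially in mean. Its limit lies in $\Omega$ by (5). This proves part 1).

For part 2), note that $A_e(1,u,\dots,u^{d-1})^\top$ is a nonzero vector polynomial in $u$. Its norm is at least $u^{d-1}/K$ for small $u>0$. Hence $\Lambda(w_h)\le K(\ln h)^{d-1}$ for large $h$, and part 1) applies to all stages from some $h_0$ onward. The earlier stages have only finitely many outcomes.

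By (5), $\mathbb E\,D^2\le Ke^{-h^2/5}$ at the start of stage $h$. The expected length of the remaining trajectory is therefore at most
$$K\sum_{j\ge h}j^{10}e^{-j^2/10}\le Ke^{-h^2/11}.$$
A time $k$ in stage $h$ satisfies $k\le3h^{10}$. This proves part 2). ■

### Proof of Theorem 2

Here $M$, $\Omega$, and $D$ refer to both coalitions together, and $\pi_i^0$ is taken within the coalition of agent $i$. Constants $K$ do not depend on $h$. For large $h$, every $A_ew_h$ is nonzero and $\|(P^0)^h-\mathbf 1\pi^{0\top}\|\le e^{-\sqrt h}$ in each coalition.

*Step 1: We show that calibration succeeds.* For large $h$, the values $\tau_it_i/\delta$ are independent, lie in $[-1,1]$, and have mean $[(P^0)^h]_{ii}$. By Hoeffding's inequality, their empirical mean deviates from this number by more than $\delta$ with probability at most $2e^{-h/2}$. The Borel–Cantelli lemma gives, almost surely,
$$|\pi_i^0/\hat\pi_i-1|\le K\delta\quad\text{for all }i\text{ and all large }h.\tag{14}$$
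The $\hat\pi_i$ depend only on the calibration signs. We condition on all these signs, and so regard (14) as deterministic. By Assumption 2, the nominal states have finite moments after any finite number of rounds.

*Step 2: We analyze one round.* Let $h$ be large and $\mu=1/h$. Let $z$ be the nominal state, with residual $r$ and distance $D$ from $\Omega$. Put $Y=\|z-z_\mu\|^2$. By Lemma 1, $\|z\|^2\le K(1+Y)$.

The input of Average is
$$t_i^{\rm in}=\sum_{e\in\mathcal I_i}r_e^\top(Ms)_e+\frac{\varphi_i(z+\delta s)-\varphi_i(z-\delta s)}{2\hat\pi_i}.$$
Average only forms convex combinations. So, throughout the routine,
$$|t_i|\le K\|s\|\big(D+\delta(1+\|z\|+\|s\|)\big).\tag{15}$$
Its output differs from the coalition sum $\sum_l\pi_l^0t_l^{\rm in}$ by at most $Ke^{-\sqrt h}\max_l|t_l^{\rm in}|$.

Write (6) as $z^+=z-\Theta/h$, where $\Theta=\mathrm{col}(t_is_i)+\delta\mu z$. Let $\Pi$ be the diagonal matrix with entry $\pi_i^0$ on the rows of edges in $\mathcal I_i$. Let $F=\mathrm{col}(\nabla_xU_\delta,-\nabla_yU_\delta)$, evaluated at $z$. Lemma 2, (14), and (15) give
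$$\mathbb E\,\Theta=M^\top\Pi r+\delta(F+\mu z)+\rho,\qquad\|\rho\|\le K\delta^2(1+\|z\|),\tag{16}$$
$$\mathbb E\|\Theta\|^2\le KD^2+K\delta^2(1+Y).\tag{17}$$

The function $U_\delta$ is convex–concave, and $|U_\delta(z')-U(z')|\le K\delta(1+\|z'\|)$ for all $z'$. Hence
$$\begin{aligned}\langle F,z-z_\mu\rangle&\ge U_\delta(x,y_\mu)-U_\delta(x_\mu,y)\\&\ge U(x,y_\mu)-U(x_\mu,y)-K\delta(1+Y)\\&\ge\langle F_\mu,z-z_\mu\rangle-K\delta(1+Y).\end{aligned}$$
The vector $F_\mu+\mu z_\mu$ is normal to $\Omega$ and bounded uniformly in $h$. Therefore
$$\langle F+\mu z,z-z_\mu\rangle\ge\mu Y-KD-K\delta(1+Y).$$
In addition, $\langle M^\top\Pi r,z-z_\mu\rangle=r^\top\Pi r\ge D^2/K$.

Combining these bounds with (16) and (17), we obtain for large $h$
$$\mathbb E\,Y^+\le(1-2h^{-7})Y-\frac1h\Big(\frac{D^2}K-K\delta D\Big)+Kh^{-11}(1+Y).$$
Maximizing the second term over $D$ gives
$$\mathbb E\,Y^+\le(1-h^{-7})Y+Kh^{-11}.\tag{18}$$

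*Step 3: We prove convergence of the played states.* Let $Y_h$ be the value of $Y$ at the start of stage $h$. By (18), the mean of $Y$ at the end of that stage is at most $e^{-h}\mathbb E\,Y_h+Kh^{-4}$. By (1), passing to the next stage moves $z_\mu$ by at most $K/h$. Thus
$$\mathbb E\,Y_{h+1}\le2e^{-h}\mathbb E\,Y_h+Kh^{-2},$$
and so $\mathbb E\,Y_h\le Kh^{-2}$.

Within stage $h$, let $Y^{(q)}$ be the value of $Y$ after $q$ rounds. By (18), the sequence $Y^{(q)}+(h^8-q)Kh^{-11}$ is a nonnegative supermartingale. Its maximal inequality gives
$$\mathbb P\Big(\max_{q\le h^8}Y^{(q)}>h^{-1/2}\Big)\le Kh^{-3/2}.$$
The probability that $\|s\|>\ln h$ in some round of stage $h$ is also summable in $h$. Almost surely, therefore, in all sufficiently late stages,
$$D\le\|\bar z-z_{1/h}\|\le h^{-1/4},\qquad\|s\|\le\ln h.$$
Lemma 1 now shows that $\bar z\to z^*$.

Finally, a played state differs from the nominal state by at most $\delta$ during calibration, by $\delta\|s_i\|$ during probing, and by the bound (15) during the averaging in a descent round. All three quantities tend to zero. ■
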